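# The Price of Weak Asynchronism in Connectionist Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A connectionist machine is weakly asynchronous if its result does not depend on its delays. We determine what this requirement costs when the delays lie between $1$ and $\rho$, may vary in time, and preserve the order of the signals on each nerve. Suppose that the output of a machine of $n$ threshold neurons must turn on in every run. Then the longest time for which it can be guaranteed to stay off is $2^{\max(0,\,n-\rho/2)+O(\sqrt n)}$. In this sense weak asynchronism costs $\rho/2$ neurons.

Computing power changes abruptly near $\rho=2n$. Polynomial size machines that announce an irrevocable answer decide exactly PSPACE/poly if $\rho\le 2n-C\sqrt n$ for a suitable constant $C$, and exactly P/poly if $\rho\ge 2n$. Both equalities also hold for delays that are unknown but constant. If the answer need only settle eventually, the collapse to P/poly takes place by $\rho=4n$.

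## 1 Introduction

In 1988 Hong and Tan [1] gave the nerves and neurons of a connectionist machine real delays, lying between two bounds $\delta$ and $\Delta$. They distinguished two kinds of asynchronism. In the strong kind the designer chooses the delays. In the weak kind the delays vary, and the result must be the same whatever they do. They studied the first kind and set the second aside, since it clearly cannot add any power.

The problem in this paper is: how much power does it take away? The answer depends on the ratio $\rho=\Delta/\delta$. At $\rho=1$ the machine is synchronous, and $n$ neurons can work for an exponential time before they repeat themselves. We ask how this time shrinks as $\rho$ grows.

The case of unbounded delays is classical. Unger [2] and Martin [3] showed that certain simple sequential behaviors are impossible without a timing assumption. Brzozowski and Seger [5] proved that Eichelberger's ternary simulation [4] describes exactly the outcome under arbitrary varying wire delays. Mendler, Shiple and Berry [6] proved a timed counterpart for non-inertial delays that are bounded from above. In contrast, Orponen [7] showed that an arbitrary order of updates does not reduce the power of threshold networks whose nerves have no delay.

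The closest work on bounded delays concerns spiking networks. Hitron and Parter [8] showed that a synchronous timer for time $t$ needs $\Theta(\log t)$ neurons. For fixed latencies up to $L$, they synchronized a network of $k$ neurons with $O(k+L\log L)$ neurons, proved an overhead of $\Omega(\log L)$, and asked for tighter bounds. Hitron, Parter and Perri [9] let the latencies vary, and obtained bounds for a NOT gate and synchronizers with polynomial overhead. These constructions need undelayed self-loops. The model of [1] transmits levels and delays every nerve, so our results do not formally apply to their models, nor theirs to ours.

In the model of [1] we find the overhead together with its leading constant. For $t>15\rho$, the smallest timer that is sure to wait for time $t\delta$ has

$$\rho/2+\log t+O\big(\sqrt{\rho+\log t}\big)$$

neurons. We know of no earlier bound of this precision in any of these models. The main point is that the two costs add. One might hope that the neurons which count could also serve as the delay line that makes counting safe. They cannot, even if they compute arbitrary Boolean functions. We also show that the power of polynomial size machines falls from PSPACE/poly to P/poly within a window of width $O(\sqrt n)$ below $\rho=2n$.

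We use the following conventions. The unit of time is $\delta$, so delays lie in $[1,\rho]$. Logarithms are binary, $x_+=\max(0,x)$, and a condition in square brackets stands for $1$ if it holds and for $0$ otherwise. Implied constants are absolute.

## 2 Weakly Asynchronous Connectionist Model

A machine has $n$ neurons, and neuron $j$ has the rule

$$f_j(z)=\Big[\sum_i w_{ij}z_i>T_j\Big],\qquad z\in\{0,1\}^n .$$

Input bits, if there are any, are available from time $0$ and never change. They enter the thresholds $T_j$ linearly and are not counted in $n$. The state $v_j(s)\in\{0,1\}$ is right continuous in the time $s$, switches finitely often in bounded intervals, and is $0$ for $s<1$. A self-loop is a nerve like any other.

**Assumption 1** *Each switch of neuron $i$ arrives at neuron $j$ after a delay in $[1,\rho]$, which may depend on the switch and on the nerve. On one nerve, a later switch never arrives strictly before an earlier one.*

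Neuron $j$ *sees* the value of $i$ left by the last switch that has arrived, or $0$ if none has. Its *demand* $u_j(s)$, defined for $s\ge0$, is $f_j$ applied to what it sees. A neuron that is constant on $[s-\rho,s]$ is seen correctly everywhere at time $s$.

**Assumption 2** *Neuron $j$ can switch to $b$ at time $s$ only if $u_j=b$ throughout $[s-1,s]$. If $s\ge\rho$ and $u_j=b$ throughout $[s-\rho,s]$, then $v_j(s)=b$.*

A *run* is any behavior that obeys both assumptions. A *constant schedule* fixes delays $d_{ij}\in[1,\rho]$ and time thresholds $\delta_j\in[1,\rho]$. Under it, $j$ switches to $b$ as soon as $u_j=b$ throughout $[s-\delta_j,s]$. This is the asynchronous machine of [1], and it determines one run.

A *timer* is a machine without inputs in which a distinguished neuron $o$ turns on in every run. Its *waiting time* is the infimum, over all runs, of the first time at which $o$ is on. Let $W(n,\rho)$ be the largest waiting time of a timer with $n$ neurons.

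**Theorem 1** *There is a constant $C$ such that for all $n\ge1$ and $\rho\ge1$,*

$$2^{(n-\rho/2)_+-C\sqrt n}\ \le\ W(n,\rho)\ \le\ 30n\cdot 2^{(n-\rho/2)_+}. \tag{1}$$

*The upper bound holds even if the rules $f_j$ are arbitrary Boolean functions.*

We prove the upper bound here and the lower bound in the next section. The idea is to attach to each configuration a subcube of dimension about $\rho/2$, so that two configurations can be driven together whenever their subcubes meet.

If $\rho<5$, take the synchronous run, in which all $d_{ij}$ and $\delta_j$ equal $1$. It makes one step every two time units and repeats no configuration before $o$ turns on. Hence the waiting time is at most $2^n$, which is enough. From now on let $\rho\ge5$ and

$$K=\min\{n,\lfloor(\rho-3)/2\rfloor\}\ge1 .$$

We use runs that proceed in rounds, as in the partially asynchronous iterations of [10]. A *segment* from $a\in\{0,1\}^n$ is a sequence $y(0)=a,y(1),\dots$ with

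$$y_j(r+1)=f_j\big(y_1(\tau_{1j}(r)),\dots,y_n(\tau_{nj}(r))\big).$$

The integer $\tau_{ij}(r)$ is the *position* of the nerve from $i$ to $j$ in round $r$. It must be nondecreasing in $r$ and satisfy

$$\max(0,r-K-1)\le\tau_{ij}(r)\le r. \tag{2}$$

Segments can be concatenated, and a finite segment can be continued forever with $\tau_{ij}(r)=r$.

An infinite segment from $0$ gives a run. Put $v_j=y_j(r)$ on $[2r-1,2r+1)$. Let a switch of $i$ at time $2r-1$ arrive at $j$ at time $2r'$, where $r'$ is the first round with $\tau_{ij}(r')\ge r$. Order is preserved, and by (2) the delay lies between $1$ and $2K+3\le\rho$. The demand of $j$ on $[2r,2r+2)$ is then $y_j(r+1)$, and $j$ obeys it after exactly one time unit.

For a configuration $a$, put $S_0=\emptyset$ and

$$S_{t+1}=S_t\cup\{j:\ f_j(z)\ne a_j\text{ for some } z \text{ that agrees with } a \text{ outside } S_t\}.$$

These sets are the first stage of ternary simulation [4, 5]. Write $S(a)=S_K$. The *layer* $h_a(j)$ is $t$ if $j\in S_t\setminus S_{t-1}$ with $1\le t\le K$, and is $0$ if $j\notin S(a)$. Let $V(a)$ be the subcube of configurations that agree with $a$ outside $S(a)$. Let $a^+$ be $a$ with all the coordinates in $S(a)$ flipped.

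The *burst* from $a$ is the following segment of $K$ rounds. For each $j\in S(a)$ choose a witness $z^j$ that agrees with $a$ outside $S_{h_a(j)-1}$ and has $f_j(z^j)\ne a_j$. If $z^j_i\ne a_i$, the nerve from $i$ to $j$ takes the current position $r$ in every round $r\ge h_a(j)-1$. All other positions are $0$.

Induction on $t\le K$ shows that $y(t)$ is $a$ with $S_t$ flipped. Indeed, each $j\in S(a)$ sees $z^j$ from round $h_a(j)-1$ on. In every other case a neuron sees $a$ and lies outside $S_1$, so it keeps its value. Thus the burst has two properties.

1. We have $y(K)=a^+$, and $y_i(h_a(i)-1)=a_i$ for $i\in S(a)$.
2. The nerve from $i$ to $j$ is still at position $0$ unless $1\le h_a(i)<h_a(j)$.

**Theorem 2** *(Merging Theorem) If $V(a)\cap V(b)\ne\emptyset$, there are segments of $2K+1$ rounds from $a$ and from $b$ that end in the same configuration. Every neuron outside $S(a)\cup S(b)$ takes the same sequence of values in both.*

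Proof. Both segments start with their bursts. Afterwards, for each neuron, the segment in which it flipped later will use its old value, if necessary, to imitate the other segment. Put

$$h(i)=\max\{h_a(i),h_b(i)\},\qquad z_i=\begin{cases}b_i^+,& h_a(i)\ge h_b(i),\\ a_i^+,& h_a(i)<h_b(i).\end{cases}$$

We claim that

$$z_i\ne a_i^+\quad\text{implies}\quad h(i)=h_a(i)\ge1\ \text{ and }\ z_i=a_i. \tag{3}$$

If $z_i\ne a_i^+$, then $h_a(i)\ge h_b(i)$. The two layers are not both $0$, for then $a_i^+=a_i=b_i=b_i^+$ because the subcubes meet. So $i\in S(a)$, and (3) follows. The same statement holds for $b$, since $z_i\ne b_i^+$ implies $h_b(i)>h_a(i)$.

Define $c(0)=z$ and, for $0\le t\le K$,

$$c_j(t+1)=\begin{cases}f_j(c(t)),& h(j)\le t,\\ z_j,& h(j)>t.\end{cases}$$

We continue the burst from $a$ so that

$$y_j(K+t+1)=c_j(t+1)\quad\text{whenever } h(j)\le t\le K. \tag{4}$$

Consider the nerve from $i$ to $j$ in round $K+t$. If $t<h(j)$, it advances only as far as (2) requires, to the larger of $t-1$ and its previous position. If $t\ge h(j)$, its position is

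$$\tau_{ij}(K+t)=\begin{cases}K+t,& h(i)<t,\\ K,& h(i)\ge t\text{ and } z_i=a_i^+,\\ h(i)-1,& h(i)\ge t\text{ and } z_i\ne a_i^+.\end{cases} \tag{5}$$

All three values lie between $\max(0,t-1)$ and $K+t$, so (2) holds.

We check that no position decreases. The values (5) are nondecreasing in $t$, so only the round with $t=h(j)$ is in question. Before that round the position is at most $K-1$, which settles the first two cases. In the third case (3) gives

$$h_a(i)=h(i)\ge h(j)\ge h_a(j).$$

By property 2 the nerve left the burst at position $0$. It has since advanced at most to $\max(0,t-2)\le h(i)-1$. So the continuation is a segment.

Now (4) follows by induction on $t$. Let $h(j)\le t$. In the first case of (5), $j$ sees $c_i(t)$ by the induction hypothesis. In the other two cases it sees $z_i=c_i(t)$, by property 1 and (3). So $j$ sees all of $c(t)$ and takes the value $f_j(c(t))$.

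We used only (3) and $h\ge h_a$, so the construction also works from $b$, with the same sequence $c$. Both segments end in $c(K+1)$. A neuron with $h(j)=0$ has the same constant value in both bursts and follows $c_j$ afterwards. ∎

Now we prove the upper bound in Theorem 1. Write $a\to c$ if a segment of positive length leads from $a$ to $c$ with $o$ off throughout. Let $G$ be the set of configurations reachable from $0$ by such arrows, including $0$. There is no cycle in $G$, since a cycle would give a run in which $o$ never turns on. Let $M(a)$ be the length of the longest path from $a$ in $G$. It decreases strictly along arrows.

Call $a\in G$ *slow* if $o\notin S(a)$. For a slow $a$ the sets $S_0,\dots,S_K$ increase strictly. Otherwise $S_t=S_{t+1}=S(a)$ for some $t<K$. Then no neuron outside $S(a)$ would ever change in the synchronous continuation from $a$, and $o$ would never turn on. Hence $V(a)$ has at least $2^K$ points, all of them with $o$ off.

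We build a run through configurations $a^0=0,a^1,\dots$ of $G$. If $a^m$ is not slow, its burst turns $o$ on and we stop. If it is slow, choose a slow $b\in G$ with $V(b)\cap V(a^m)\ne\emptyset$ and with $M(b)$ as small as possible. There is such a $b$, since $a^m$ is a candidate. Apply the Merging Theorem to $a^m$ and $b$, and follow the segment from $a^m$. If $o$ turns on, we stop. Otherwise $o$ stays off in both segments, and their common end $a^{m+1}$ satisfies

$$a^m\to a^{m+1},\qquad b\to a^{m+1}.$$

Every later $a^{m'}$ therefore has $M(a^{m'})<M(b)$. If it is slow, the choice of $b$ forces $V(a^{m'})\cap V(a^m)=\emptyset$. So the slow configurations of our sequence have pairwise disjoint subcubes, and there are at most $2^{n-1-K}$ of them. The output turns on within $(2K+1)2^{n-1-K}+K$ rounds, and hence before time

$$(2K+1)2^{n-K}+2K\le5n\,2^{n-K}.$$

Since $n-K\le(n-\rho/2)_++5/2$, the upper bound follows. ∎

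## 3 Clocked Connectionist Model

We now show that almost all the remaining $n-\rho/2$ neurons can be put to work.

A *program* has Boolean variables with given initial values, divided into blocks $B_1,\dots,B_p$. Each variable $j\in B_i$ has a threshold function $g_j$ of the inputs and of the variables outside $B_i$. An *assignment* to $B_i$ gives each $j\in B_i$ the value $g_j$. A *cycle* assigns $B_1,\dots,B_p$ in turn, and cycles are repeated forever.

**Theorem 3** *For every program with $k$ variables and $p$ blocks, and every $\rho\ge1$, there is a machine with $k+\rho/2+O(p+\sqrt\rho)$ neurons that executes the program in every run, spending at least one time unit on each assignment. A variable with initial value $0$ is held by a neuron that first turns on during the first assignment giving it the value $1$, and never if there is none.*

A synchronous machine of $k$ neurons is a program with two blocks of $k$ variables. So it can be simulated with $2k+\rho/2+O(\sqrt\rho)$ neurons.

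The proof rests on a small clock. Neurons $\phi_0,\dots,\phi_{q-1}$ of a machine form a *clock with $q$ phases* if every run has times $0\le s_0<s_1<\cdots$ with the following properties.

1. All the $\phi_e$ are off up to time $s_0$. During the *period* $[s_r,s_{r+1}]$, all except $\phi_{r\bmod q}$ are off.
2. The neuron $\phi_{r\bmod q}$ is on throughout a closed subinterval of this period of length $3\rho$, and off throughout $[s_{r+1}-\rho,s_{r+1}]$.

**Theorem 4** *(Clock Theorem) For every $\rho\ge1$ there is a machine with $\rho/2+O(\sqrt\rho)$ neurons that contains a clock with four phases.*

A signal can pass through $\rho/2$ neurons in time $\rho$, so the clock must count its own laps although a lap is barely longer than one delay. The construction is given in the appendix.

Now we prove Theorem 3. Threshold functions are closed under complementing arguments and values, so we may assume that all variables start at $0$. First suppose that a clock with $2p$ phases is available, and call its neurons $R_1,E_1,\dots,R_p,E_p$. A variable $j\in B_i$ is held by a single neuron, a reset-and-evaluate latch with the rule

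$$v_j\leftarrow\neg R_i\wedge\big(v_j\vee(E_i\wedge g_j)\big). \tag{6}$$

This is a threshold function. If $g_j=[\lambda>0]$, where $\lambda$ is affine and $|\lambda|<H$ on Boolean arguments, then (6) is

$$[\lambda+H(E_i-1)+2Hv_j-3HR_i>0].$$

We show by induction that every latch is constant on $[s_r-\rho,s_r]$, and we compute its value. Up to $s_0$ all latches are off. In any later period, the latches of all blocks but one see both of their clock neurons off. Their demand is their own value as they see it, so by Assumption 2 they do not switch. Let $B_i$ be the remaining block, and let the active clock neuron be on throughout $[s,s+3\rho]$. It is seen on throughout $[s+\rho,s+3\rho]$.

If the active neuron is $R_i$, each latch of $B_i$ is off throughout $[s+2\rho,s+3\rho]$. It then sees itself off, and so it stays off for the rest of the period. A latch that began the period off stays off throughout.

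If the active neuron is $E_i$, each latch of $B_i$ begins the period off and sees the arguments of $g_j$ correctly throughout. If $g_j=0$, it stays off. If $g_j=1$, it is on throughout $[s+2\rho,s+3\rho]$. It then sees itself on, and so it stays on.

This completes the induction. Each pair of periods performs one assignment, as the theorem requires.

It remains to obtain $q=2p$ phases from four. With the clock of Theorem 4, execute the program with two blocks $Y$ and $Z$, all variables initially $0$, and the assignments

$$Y_0\leftarrow[Z_0+\dots+Z_{q-2}=0],\qquad Y_e\leftarrow Z_{e-1}\ \ (0<e<q);\qquad Z_e\leftarrow Y_e\ \ (0\le e<q).$$

In cycle $r=0,1,\dots$, the only variable of $Z$ that receives $1$ is $Z_{r\bmod q}$. Its latch turns on in period $4r+3$, stays on for the next two periods, and is reset in period $4r+6$. So the latches of $Z$ form a clock with $q$ phases and times $s_{4r+3}$. This takes $2q$ further neurons. ∎

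Now we prove the lower bound in Theorem 1. We need a counter that has few blocks and does not keep a second copy of its contents.

Let $\ell\ge2$. Take words $X_1,\dots,X_\ell$ and $Q$, each with a marker bit numbered $0$ and data bits numbered $1,\dots,\ell$. Take further variables $U_1,\dots,U_{\ell+1}$, $c$ and $o$. Initially only the marker of $X_1$ is $1$. A cycle consists of the following $\ell+3$ assignments.

1. $Q\leftarrow X_1$, then $X_1\leftarrow X_2$, and so on up to $X_{\ell-1}\leftarrow X_\ell$.
2. $U_b\leftarrow(Q_0\vee c)\wedge Q_1\wedge\dots\wedge Q_{b-1}$ for $1\le b\le\ell+1$.
3. $X_{\ell,0}\leftarrow Q_0$, $\ X_{\ell,b}\leftarrow[Q_b+U_b-2U_{b+1}\ge1]$ for $1\le b\le\ell$, and $c\leftarrow U_{\ell+1}$.
4. $o\leftarrow$ the conjunction of the $\ell^2$ data bits of $X_1,\dots,X_\ell$.

All these functions are threshold functions. A cycle rotates the words and adds a carry to the word that passes through $Q$. The marked word always receives the carry $1$. So each sweep of $\ell$ cycles adds $1$ to a number of $\ell^2$ bits whose lowest word is the marked one. During a sweep, the updated and the remaining words can consist entirely of ones only if the new number is $2^{\ell^2}-1$. Thus $o$ first receives $1$ in sweep number $2^{\ell^2}-1$.

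By Theorem 3 we obtain a timer with waiting time at least $2^{\ell^2}-2$ and with at most $\ell^2+\rho/2+C_1(\ell+\sqrt\rho)$ neurons, for some constant $C_1$.

Put $k=n-\rho/2-3C_1\sqrt n$. If $k\ge4$, take $\ell=\lfloor\sqrt k\rfloor$. Then $\ell+\sqrt\rho\le3\sqrt n$, so the timer has at most $n$ neurons, and $\ell^2\ge k-2\sqrt n$. If $k<4$, the bound $W\ge1$ suffices, and a neuron whose demand is always $1$ attains it. In both cases idle neurons fill the machine up to size $n$. ∎

## 4 Constant Delay Model

The delays in [1] do not change during a computation. It is therefore natural to require correctness only under every constant schedule. This is a weaker requirement, but computing power collapses at the same ratio.

A machine with outputs $o_0,o_1$ *decides* a Boolean function $F$ if, for every input $x$ and in every run, $o_{F(x)}$ turns on at some time and $o_{1-F(x)}$ never does. Given a function $\rho(n)\ge1$, consider non-uniform families of polynomial size in which each machine with $n$ neurons is correct at ratio $\rho(n)$. Let $\mathcal W(\rho)$ be the class of languages that they decide.

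**Theorem 5** *There is a constant $C$ with the following properties.*

*(a) If $\rho(n)\le2n-C\sqrt n$ for all large $n$, then $\mathcal W(\rho)=\mathrm{PSPACE/poly}$.*

*(b) If $\rho(n)\ge2n$ for all $n$, then $\mathcal W(\rho)=\mathrm{P/poly}$.*

*Both statements remain true if correctness is required only under constant schedules.*

Proof. Runs depend only on the Boolean rules, and a threshold function of $m$ variables has integer weights of $O(m\log m)$ bits [11]. So we may assume that the weights have polynomial length.

(a) The synchronous run can be followed in polynomial space. Conversely, take a Turing machine with polynomial space and polynomial advice, and a polynomial size circuit for its next configuration. Let a program evaluate the gates one by one, store the new configuration, and set $o_0$ or $o_1$ if it rejects or accepts. This program has polynomially many variables, say $k$, and we may take $k$ large. By Theorem 3 it needs at most $\rho/2+C_2(k+\sqrt\rho)$ neurons, for some constant $C_2$. With $n=k^2$, $\rho=\rho(n)$ and $C=6C_2$, this is at most $n$. Add idle neurons to reach $n$.

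(b) Fix the input, and put

$$A_0=\emptyset,\qquad A_{t+1}=\Big\{j:\sum_{i\in A_t,\ w_{ij}>0}w_{ij}>T_j\Big\}. \tag{7}$$

These sets increase, and they are constant from $A=A_n$ on. No neuron outside $A$ turns on in any run, since the first to do so would have demand $0$.

Take the constant schedule with $\delta_j=1$, with delay $1$ on nerves of positive weight, and with delay $2n$ on the others. No inhibition arrives before time $2n+1$. Hence for $1\le t\le n$ the neurons that are on at time $2t-1$ are exactly those of $A_t$. So $F(x)$ is the unique $b$ with $o_b\in A$, and it can be computed in polynomial time from the weights.

Conversely, take circuits of AND and OR gates for $F$ and $\neg F$, with negations only on the inputs. In every run, at any ratio, each true gate turns on once and each false gate stays off. ∎

A machine might try to escape this collapse by withdrawing wrong answers. Say that a neuron *settles* to $b$ if it equals $b$ from some time on. The next theorem shows that one constant schedule is the worst case for settling.

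**Theorem 6** *For every machine of $n$ threshold neurons and every input, there is a constant schedule of ratio at most $4n$ with the following property. If a neuron settles to $b$ under this schedule, then it settles to $b$ in every run at every ratio. For integer weights, whether it settles and to which value can be computed in polynomial time.*

Consequently, polynomial size machines whose output settles to the answer under all constant schedules of ratio $\rho(n)\ge4n$ decide exactly P/poly. The schedule makes the machine carry out its own ternary simulation, with upper and lower bounds in alternate time slots. Coupling such bounds according to the signs of the weights is a familiar device for monotone systems [12].

Proof. Neurons outside the set $A$ of (7) never turn on, so we delete them. Let $h(j)$ be the least $t$ with $j\in A_t$. For $w_{ij}\ne0$ put

$$\kappa_{ij}=\begin{cases}0,& w_{ij}>0,\ h(i)<h(j),\\ 1,& w_{ij}<0,\\ 2,& w_{ij}>0,\ h(i)\ge h(j),\end{cases}\qquad d_{ij}=2h(j)-2h(i)+2n\kappa_{ij}-1 .$$

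Let all other delays and all $\delta_j$ be $1$. Then $1\le d_{ij}<4n$. Put $z_j(m)=0$ for $m<0$. For $m\ge0$ define, in order of increasing $h(j)$,

$$z_j(m)=\Big[\sum_{i:\,w_{ij}\ne0}w_{ij}\,z_i(m-\kappa_{ij})>T_j\Big]. \tag{8}$$

By (7), $z_j(0)=1$ for every $j$.

Let *slot $m$* of neuron $j$ be the half-open interval of length $2n$ that starts at $2h(j)-1+2nm$. We claim that the run of our schedule has $v_j=z_j(m)$ on slot $m$. Define $v$ in this way. If $s+1$ lies in slot $m$ of $j$, then $s-d_{ij}$ lies in slot $m-\kappa_{ij}$ of $i$. For $m\ge0$, (8) now gives $u_j(s)=v_j(s+1)$. For $m<0$ and $s\ge0$ we have $h(j)\ge2$, so $T_j\ge0$ and both sides are $0$. Slots are longer than $\delta_j$, so $v$ obeys the schedule, and the claim follows.

Now take any run at any ratio. For each $m\ge-1$ and each $j$, we have from some time on

$$v_j\le z_j(m)\ \text{ if } m \text{ is even},\qquad v_j\ge z_j(m)\ \text{ if } m \text{ is odd}. \tag{9}$$

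This is trivial for $m=-1$ and $m=0$. For $m\ge1$ use induction on $m$, and within it on $h(j)$. In (8) the positive weights refer to indices of the same parity as $m$, and the negative weights to indices of the opposite parity. So the demand of $j$ eventually satisfies (9), and by Assumption 2 so does $v_j$.

If $j$ settles to $b$ under our schedule, then $z_j(m)=b$ for all large $m$. By (9) it settles to $b$ in every run.

The same induction shows that $z(m+2)\le z(m)$ for even $m\ge0$, and $z(m+2)\ge z(m)$ for odd $m\ge-1$. The pair $(z(2r-1),z(2r))$ determines the next such pair, so it is constant from $r=2n$ on. This gives the polynomial time algorithm. ∎

## 5 Conclusion

Measured by the time a machine can be made to wait, weak asynchronism with ratio $\rho$ costs $\rho/2$ of its $n$ neurons, up to $O(\sqrt n)$. A clock of about that size frees almost all the other neurons for computation. The Merging Theorem shows that no design can recover the neurons spent in this way. At $\rho=2n$ none are left, and polynomial size machines are no stronger than circuits.

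Two questions remain open. The first is whether the error term in the exponent of (1) is really of order $\sqrt n$, since our upper bound leaves room for $\log n$. The second concerns timers that need to work only under constant schedules. For these we have located the collapse, but the Merging Theorem uses varying delays, and we do not know whether the upper bound in (1) holds when $\rho<2n$.

## References

[1] Hong, J. and Tan, X., "Connectionist and Other Computation Models," COINS Technical Report 88-100, University of Massachusetts, 1988.

[2] Unger, S. H., "Hazards and Delays in Asynchronous Sequential Switching Circuits," *IRE Transactions on Circuit Theory*, 6(1959)12-25.

[3] Martin, A. J., "The Limitations to Delay-Insensitivity in Asynchronous Circuits," *Sixth MIT Conference on Advanced Research in VLSI*, 1990.

[4] Eichelberger, E. B., "Hazard Detection in Combinational and Sequential Switching Circuits," *IBM Journal of Research and Development*, 9(1965)90-99.

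[5] Brzozowski, J. A. and Seger, C.-J., "A Characterization of Ternary Simulation of Gate Networks," *IEEE Transactions on Computers*, C-36(1987)1318-1327.

[6] Mendler, M., Shiple, T. R. and Berry, G., "Constructive Boolean Circuits and the Exactness of Timed Ternary Simulation," *Formal Methods in System Design*, 40(2012)283-329.

[7] Orponen, P., "Computing with Truly Asynchronous Threshold Logic Networks," *Theoretical Computer Science*, 174(1997)123-136.

[8] Hitron, Y. and Parter, M., "Counting to Ten with Two Fingers: Compressed Counting with Spiking Neurons," *ESA 2019*, arXiv:1902.10369.

[9] Hitron, Y., Parter, M. and Perri, G., "The Computational Cost of Asynchronous Neural Communication," *ITCS 2020*, LIPIcs 151, 48:1-48:47.

[10] Bertsekas, D. P. and Tsitsiklis, J. N., *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[11] Muroga, S., *Threshold Logic and Its Applications*, Wiley, 1971.

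[12] Enciso, G. A., Smith, H. L. and Sontag, E. D., "Nonmonotone Systems Decomposable into Monotone Systems with Negative Feedback," *Journal of Differential Equations*, 224(2006)205-227.

[13] Sutherland, I. E., "Micropipelines," *Communications of the ACM*, 32(1989)720-738.

## 6 Appendix

### The Proof of the Clock Theorem

One signal travels around a ring of $L$ stages. At each stage it passes through one of $17$ majority neurons, a different one on each successive lap, and then through $g$ relays. The parts are the C-element, toggle and merge of transition signalling [13]. The many stages ensure that each majority neuron is prepared shortly before the signal reaches it, when the switches of the preceding lap have already arrived.

Put $L=\lceil\sqrt\rho\,\rceil+1$ and $g=\lceil\rho/(2L-2)\rceil$, so that

$$2(L-1)(g+1)\ge\rho. \tag{10}$$

Take neurons $\alpha_m$ for $0\le m<17L$, and $\beta_{m,e}$ for $0\le m<L$ and $1\le e\le g$. Their number is $L(g+17)=\rho/2+O(\sqrt\rho)$. Extend the notation to all integers $m$ by

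$$\alpha_{m+17L}=1-\alpha_m,\qquad\beta_{m+L,e}=1-\beta_{m,e}.$$

Each symbol now denotes a neuron or its complement. Put $\sigma_m=\sum_{i=0}^{16}(-1)^i\alpha_{m+iL}$. The rules are

$$\alpha_m\leftarrow\mathrm{MAJ}(\alpha_{m-1},\beta_{m-1,g},\alpha_m),\qquad\beta_{m,1}\leftarrow[\sigma_m\ge1],\qquad\beta_{m,e}\leftarrow\beta_{m,e-1}\ \ (e\ge2).$$

They are threshold functions. They are consistent with the extended notation, because $17$ is odd, majority is self-dual, and $\sigma_{m+L}=1-\sigma_m$.

Let *step $m$* be the sequence of rises of $\alpha_m,\beta_{m,1},\dots,\beta_{m,g}$. Let the *list* consist of steps $0,1,2,\dots$ in order. If the switches follow the list, then just before step $m$ we have $\alpha_k=0$ for $m\le k<m+17L$, and $\beta_{k,e}=0$ for $m\le k<m+L$.

We claim that in every run the switches are exactly those of the list, with consecutive entries between $2$ and $2\rho$ apart.

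Suppose that this has been so up to the present. By (10) we have the following fact.

$(*)$ When an entry occurs, every entry at least $(L-1)(g+1)$ places earlier has arrived everywhere.

The demand for $\alpha_0$ is $1$ from time $0$, because initially $\alpha_{-1}=\beta_{-1,g}=1$. Every other entry has *causes*. These are the rises of $\alpha_{m-1}$ and $\beta_{m-1,g}$ in the case of $\alpha_m$, and the preceding entry in all other cases. We show by induction along the list that, from the previous switch of its neuron (or from time $0$), the demand for an entry's symbol is $0$ until its causes have arrived. After that the demand is $1$ until the entry occurs.

*The symbol $\beta_{m,e}$ with $e\ge2$.* Its previous switch, if any, followed the arrival of the fall of $\beta_{m,e-1}$. The next switch on that nerve is the cause.

*The symbol $\beta_{m,1}$.* Its $17$ sources together make one switch every $L$ steps. By $(*)$ these switches arrive in the order in which they occur. So $\sigma_m$ is seen as $0$ from the arrival of the rise of $\alpha_{m-L}$, or from time $0$ if $m<L$, until the rise of $\alpha_m$ arrives. It is then seen as $1$.

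*The symbol $\alpha_m$ with $m\ge1$.* If $m\ge17L$, then $\alpha_m$ fell in step $m-17L$, after the falls of $\alpha_{m-1}$ and $\beta_{m-1,g}$ had arrived. These two arguments keep its demand at $0$ until one of them switches again. This first happens $L(g+1)-1$ entries later, when $\beta_{m-1,g}$ switches. By $(*)$ the fall of $\alpha_m$ has then arrived through its self-loop.

From that moment, or from time $0$ if $m<17L$, both $\alpha_m$ and $\alpha_{m-1}$ are seen as $0$ until step $m-1$ begins. When it begins, the last fall of $\beta_{m-1,g}$, if there is one, lies $(L-1)(g+1)+1$ entries back and has arrived by $(*)$. So all three arguments are now seen as $0$. The demand becomes $1$ exactly when both causes have arrived.

Thus the demand differs from the state only for the neuron of the next entry. It begins to differ between $1$ and $\rho$ time units after the preceding entry. By Assumption 2 no other neuron switches, and this one switches between $1$ and $\rho$ time units later. This proves the claim.

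It remains to extract four phases. Let $\gamma_i=\alpha_{iL}$, so that $\gamma_{i+17}=1-\gamma_i$. For $i\ge0$, let $t_i$ be the time at which step $iL$ begins. Then $\gamma_i$ rises at $t_i$ and next falls at $t_{i+17}$, and $t_{i+1}-t_i\ge\rho$ by (10). Add four neurons

$$\phi_e\leftarrow\gamma_{8e}\wedge\neg\gamma_{8e+5},\qquad e=0,1,2,3.$$

Let $i\ge0$ range over the indices congruent to $8e$ modulo $34$. Successive switches of the two sources of $\phi_e$ are at least $5\rho$ apart, so they arrive in order. Hence the demand of $\phi_e$ is $1$ throughout each $[t_i+\rho,t_{i+5}]$, and is $0$ outside the intervals $(t_i,t_{i+5}+\rho)$.

By Assumption 2, $\phi_e$ is on throughout each $[t_i+2\rho,t_{i+5}]$, an interval of length at least $3\rho$. It is off outside the intervals $(t_i,t_{i+7})$. So the four neurons form a clock, whose times $s_0<s_1<\cdots$ are the $t_i$ with $i\equiv0,8,16,24\pmod{34}$. ∎
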